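# A Short Primal Proof of the Optimal Rates for Convex Nested Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Lan showed that their stochastic sequential dual (SSD) method solves multi-layer convex nested stochastic composite optimization (NSCO) problems in $\mathcal O(1/\epsilon^2)$ iterations. Under strong convexity and with smooth outer layers, $\mathcal O(1/\epsilon)$ iterations suffice. We give a short proof for the same algorithm and the same stepsizes, retaining the accelerated dependence on the problem parameters. The main observation is that the error made by a layer in one step is at most a Taylor remainder of that layer. A single summation by parts then handles all layer types, and both momentum and noise. The proof uses no saddle point reformulation and no strong convexity of conjugate functions. It also removes a logarithmic factor from the strongly convex bound.

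## 1 Introduction

### 1.1 Motivation

NSCO concerns the problem

$$f^*=\min_{x\in X}\{f(x):=f_1\circ f_2\circ\dots\circ f_k(x)+u(x)\},\tag{1.1}$$

in which the layers $f_i$ may be known only through stochastic oracles. Substituting a noisy inner value into an outer gradient creates bias, so the usual analysis of stochastic approximation fails. Wang, Fang and Liu [9] tracked the inner value by a moving average and obtained an $\mathcal O(1/\epsilon^4)$ complexity for two layers. In the multi-layer extension [10], the exponent grows with $k$.

Zhang and Lan [11] showed that, for convex layers satisfying a monotonicity condition, SSD matches the one-layer lower bounds of [3]. Their main result is Theorem 4 of [11], together with its strongly convex counterpart, Theorem 6. Theorems 3 and 5 are the deterministic cases.

Their proof dualizes every layer and splits a gap function into $k+1$ parts. Each dual part is split again into six terms, which are estimated separately for each type of layer. This requires three strong convexity results for vector-valued Bregman distances and an auxiliary sequence of iterates. The revised version [12] keeps the gap function approach, as do the related two-layer analyses of Wang and Yang [7] and Zoll and Grimmer [13]. We know of no shorter treatment of the multi-layer theorem.

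### 1.2 Our Contributions

We regard SSD as maintaining an affine lower model of each layer. This shortens the proof in three ways.

Firstly, the one-step error of a layer is a multiple of the difference of two lower models at a shifted point. It is therefore bounded, component by component, by a Taylor remainder (Lemma 2). This makes Propositions 15, 17 and 20 of [11] unnecessary.

Secondly, momentum and noise enter that shift in the same way. One pathwise inequality (Lemma 3) then replaces the separate analyses of affine, smooth, smoothable, non-smooth and semi-smooth layers. The remaining noise is bounded by orthogonality, without auxiliary iterates.

Thirdly, in the strongly convex case we compare $f$ with the function obtained by linearizing its outer layers at the solution. This avoids averaging distance bounds over all iterations, which is the source of the logarithm in [11].

Our Theorems 1 and 2 contain the convergence bounds of Theorems 3, 4 and 5 of [11], with no larger constants. Theorem 6 needs one qualification. Steps (4.9) and (5.24) of [11] treat certain samples as independent of iterates computed from them, and the revised method [12] draws a separate sample for the momentum term. With that extra sample we prove the bound of Theorem 6 as stated. Without it we prove the same bound with one noise constant enlarged, by a factor of at most two for the explicit values in Lemma 1 (Proposition 3). We do not treat the momentum-free two-layer warm-up of [11], or the additional algorithm and lower bounds of [12].

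Several ingredients are borrowed. The algorithm, the stepsizes, the variance recursion and the choice of reference models are those of [11], and identity (2.1) is the primal form of their gap decomposition. The averaged-gradient form of a dual proximal step is due to Lan and Zhou [2]. Reasoning with lower models is standard for accelerated methods [4, 6], and a remainder with both a quadratic and a linear part is used in [1]. Lemma 3 is a regret bound of the optimistic type [5, 8].

Section 2 describes SSD, Section 3 proves the bound for one layer, and Section 4 derives the convergence rates.

### 1.3 Notations & Terminology

Norms are Euclidean or operator norms, and gradients are rows. We set $0/0=0$ and $a/0=\infty$ for $a>0$. The set $X$ is convex and compact, with $\mathcal D_X^2=\max_{x,x'\in X}\frac12\|x-x'\|^2$. The function $u$ is closed, finite and $\alpha$-strongly convex on $X$, with $\alpha\ge0$, and $x^*$ solves (1.1). We write $f_{>i}=f_{i+1}\circ\dots\circ f_k$, which is the identity for $i=k$.

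Every layer has convex components and is of one of two kinds.

- **Oracle layers.** A query at $y$ returns unbiased estimates of $f_i(y)$ and of a fixed subgradient matrix $f_i'(y)$, using fresh randomness. Their variances, summed over entries, are at most $\sigma_{f_i}^2$ and $\sigma_{\pi_i}^2$. The *models* of the layer are its tangents $f_i(y)+f_i'(y)(\cdot-y)$. A *sample* of a model replaces $f_i(y)$ and $f_i'(y)$ by their estimates.

  The input splits as $y=(y_{\rm s},y_{\rm n})$. The partial Jacobian in $y_{\rm s}$ is $L_i$-Lipschitz in $y_{\rm s}$. The layer is $K_i$-Lipschitz in $y_{\rm n}$, and the n-columns of $f_i'$ form a matrix of norm at most $K_i$. Moving first in $y_{\rm s}$ and then in $y_{\rm n}$ gives
  $$\|f_i(y+v)-f_i(y)-f_i'(y)v\|\le\tfrac{L_i}2\|v_{\rm s}\|^2+2K_i\|v_{\rm n}\|.\tag{1.2}$$
  The layer is *smooth* if $y=y_{\rm s}$ (take $K_i=0$), *non-smooth* if $y=y_{\rm n}$ (take $L_i=0$), and *semi-smooth* otherwise. Affine layers are smooth with $L_i=0$.

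- **Smoothable layers.** Each component has the form $\max_{\pi_j}\{\pi_jy-\varphi_j(\pi_j)\}$ for a known closed convex $\varphi_j$ with bounded domain. The *models* are the maps with components $\pi_jy-\varphi_j(\pi_j)$, where $\pi_j\in\operatorname{dom}\varphi_j$. Each model is its own sample. For these layers we adopt the convention $y=y_{\rm s}$, $L_i=1$, $K_i=0$, without asserting (1.2).

In both cases, every model is affine and lies below $f_i$, and at every point some model touches $f_i$. The slope of a model $\ell$ is denoted by $\pi$, with matching indices.

The slope $\hat\pi$ of a sample of any model of $f_i$ is assumed to satisfy $\mathbb E\|\hat\pi\|^2\le M_i^2$. Hence $\|\pi\|\le M_i$ and $f_i$ is $M_i$-Lipschitz. We put $M_{i:j}=M_i\cdots M_j$ and $M_{>i}=M_{i+1:k}$.

The following conditions are Assumptions 2 and 4 of [11], in the relaxed form used there for mixed layers.

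**Assumption 1** *If the $j$th component of $f_i$ is not affine, then the $j$th entry of $\pi_1\cdots\pi_{i-1}$ is nonnegative for all models of the outer layers.*

**Assumption 2** *The n-part of each input is exact: replacing models of $f_{i+1},\dots,f_k$ by samples does not change the n-components of their composition.*

## 2 SSD Framework

### 2.1 Composition of Models

Let $\ell_1,\dots,\ell_k$ be affine maps. Put $\ell_{1:i}=\ell_1\circ\dots\circ\ell_i$ and $p_i=\pi_1\cdots\pi_{i-1}$, with $p_1=1$. For any points $z_0,\dots,z_k$, telescoping the values $\ell_{1:i}(z_i)$ gives

$$\ell_{1:k}(z_k)-z_0=\sum_{i=1}^kp_i\,[\ell_i(z_i)-z_{i-1}].\tag{2.1}$$

If the $\ell_i$ are models and $z_i=f_{>i}(x)$, every term on the right is nonpositive by Assumption 1. Thus

$$\ell_{1:k}(x)+u(x)\le f(x),\tag{2.2}$$

with equality when each $\ell_i$ touches $f_i$ at $f_{>i}(x)$.

### 2.2 The Algorithm

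At iteration $t$, SSD holds a model $\ell_i^t$ of each layer. For $0\le i\le k$, let $\Lambda_i^t=\ell_{i+1}^t\circ\dots\circ\ell_k^t$, with slope $J_i^t$. To *draw* $\hat\Lambda_i^t$ is to compose fresh independent samples of these models. Its slope is $\hat J_i^t$.

For a model $\ell$ of a layer with $m$ components, define the nonnegative vector

$$V_i^t(\ell)=\begin{cases}f_i(y_i^t)-\ell(y_i^t)&\text{for an oracle layer, where }\ell_i^t\text{ is the tangent at }y_i^t,\\[2pt] \frac{\sqrt m}2\big(\|\pi_j-\pi_{i,j}^t\|^2\big)_{j\le m}&\text{for a smoothable layer.}\end{cases}$$

---

**Algorithm 1** SSD

**Input:** $x^0\in X$ and initial models $\ell_i^0$.

For $t=1,\dots,N$:

1. For $i=k,\dots,1$, draw $\hat\Lambda_i^t$ and form the argument
$$\hat y_i^t=\hat\Lambda_i^t(x^{t-1})+\tfrac{t-1}t\hat J_i^{t-1}(x^{t-1}-x^{t-2}),$$
omitting the second term when $t=1$.
   - For an oracle layer, let $\ell_i^t$ be the tangent at $y_i^t=(\hat y_i^t+\tau_i^ty_i^{t-1})/(1+\tau_i^t)$.
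   - For a smoothable layer, let $\ell_i^t$ maximize $\ell(\hat y_i^t)-\tau_i^tV_i^{t-1}(\ell)$ in each component.
2. Draw $\hat\Lambda_0^t$ and choose $x^t\in\arg\min_{x\in X}\{\hat J_0^tx+u(x)+\frac{\eta^t}2\|x-x^{t-1}\|^2\}$.

**Return** $\bar x^N=\frac1W\sum_{t=1}^Ntx^t$, where $W=N(N+1)/2$.

---

This is Algorithm 3 of [11] with its implicit proximal steps written out. Our loop counter is theirs plus one, and our weights are twice theirs.

### 2.3 Sampling Errors

Put

$$\Delta^t=x^t-x^{t-1},\qquad \zeta_i^t=(\hat\Lambda_i^t-\Lambda_i^t)(x^{t-1}),\qquad \Xi_i^t=\hat J_i^t-J_i^t,$$

and set $\Delta^0=0$. A composition of independent unbiased affine maps is unbiased. Hence $\zeta_i^t$ and $\Xi_i^t$ have mean zero given all earlier draws.

Our theorems hold for any constants satisfying

$$\mathbb E\|\zeta_i^t\|^2\le\sigma_i^2,\qquad\mathbb E\|\Xi_i^t\|^2\le\rho_i^2\qquad\text{for all }t.$$

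If the layers inside $f_i$ are deterministic, we call its argument *exact* and take $\sigma_i=\rho_i=0$. The next lemma serves only to supply explicit values, as does Proposition 13 of [11].

**Lemma 1** *Let $B_r$ bound the $L^2$-norms of $\hat\Lambda_r^t(x^{t-1})$ and, for an oracle layer, of $y_r^t$. Then one may take*

$$\sigma_i^2=\sum_{r>i}M_{i+1:r-1}^2(\sigma_{f_r}+2\sigma_{\pi_r}B_r)^2,\qquad\rho_i^2=\sum_{r>i}M_{i+1:r-1}^2\sigma_{\pi_r}^2M_{>r}^2.$$

*If the functions $\varphi_j$ are bounded on their domains, there are such bounds $B_r\ge\sqrt2\mathcal D_XM_{>r}$ that do not depend on $t$, $N$ or the stepsizes.*

*Proof* Let $\hat\ell_r$ be the samples forming $\hat\Lambda_i^t$, and let $\hat z_r=\hat\ell_{r+1}\circ\dots\circ\hat\ell_k(x^{t-1})$. Applying (2.1) to the inner layers gives

$$\zeta_i^t=\sum_{r>i}\pi_{i+1}^t\cdots\pi_{r-1}^t(\hat\ell_r-\ell_r^t)(\hat z_r).$$

The $r$th term is centered given $\hat\ell_{r+1},\dots,\hat\ell_k$ and the past, so the terms are orthogonal. Its last factor has $L^2$-norm at most $\sigma_{f_r}+2\sigma_{\pi_r}B_r$. This gives $\sigma_i$. The same argument for slopes, in the Frobenius norm, gives $\rho_i$.

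For existence, we bound the $L^2$-norm of $\hat z_r$ by $b_r$, starting from $b_k=\max_X\|x\|$. The momentum term has $L^2$-norm at most $\sqrt2\mathcal D_XM_{>r}$, and $y_r^t$ is an average of $y_r^0$ and the arguments. So $B_r=\max\{\|y_r^0\|,\,b_r+\sqrt2\mathcal D_XM_{>r}\}$ works, with $y_r^0=0$ for a smoothable layer. Continue with $b_{r-1}=\|f_r(0)\|+\sigma_{f_r}+3M_rB_r$ for an oracle layer, and $b_{r-1}=M_rb_r+\sup\|\varphi\|$ for a smoothable one. ■

## 3 One Bound for All Layers

### 3.1 The Layer Inequality

Fix a layer and drop its index, writing $f_i$ only for the layer function itself. This subsection involves no probability. Let $\mu=1$ for an oracle layer and $\mu=0$ for a smoothable one.

**Lemma 2** *Let $\ell$ be a model, $p\ge0$ a row vector, $g$ a vector and $c\ge0$. Then*

$$(\ell-\ell^t)(\hat y^t)\le\tau^tV^{t-1}(\ell)-(\tau^t+\mu)V^t(\ell)-\tau^tV^{t-1}(\ell^t),\tag{3.1}$$

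$$p\,[(\pi-\pi^t)g-cV^t(\ell)]\le\|p\|\Big(\frac L{2c}\|g_{\rm s}\|^2+2K\|g_{\rm n}\|\Big).\tag{3.2}$$

*Proof* For an oracle layer, evaluate the affine map $\ell-\ell^t$ at $\hat y^t=(1+\tau^t)y^t-\tau^ty^{t-1}$. This gives (3.1) with equality. For $c>0$,

$$(\pi-\pi^t)g-cV^t(\ell)=c\,(\ell-\ell^t)(y^t+g/c)\le c\,(f_i-\ell^t)(y^t+g/c).$$

The last expression is $c$ times a Taylor remainder, so (1.2) gives (3.2).

For a smoothable layer, (3.1) is the quadratic decrease of a $\tau^t\sqrt m$-strongly concave function away from its maximizer. Each component of the bracket in (3.2) is at most $\|g\|^2/(2c\sqrt m)$, and $\sum_jp_j\le\sqrt m\|p\|$.

In both cases, letting $c\downarrow0$ covers $c=0$. ■

Put $c_t=t\tau^t$. For an oracle layer we require $c_{t+1}\le c_t+t$, and set $A=c_1\|V^0(\ell)\|$. For a smoothable layer we require $c_1\le\dots\le c_N$, and set $c_{N+1}=c_N$ and $A=c_N\max_t\|V^t(\ell)\|$.

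**Lemma 3** *Suppose that vectors $z^t,e^t,\zeta^t$, with $e^0=0$, satisfy*

$$t(\hat y^t-z^t)=e^{t-1}-e^t+t\zeta^t,\qquad1\le t\le N.\tag{3.3}$$

*Let $g^t=e^{t-1}+t\zeta^t$ for $t\le N$, and let $g^{N+1}=e^N$. Then for every model $\ell$ and every $p\ge0$,*

$$\sum_{t=1}^Nt\,p(\ell-\ell^t)(z^t)\le\|p\|\Big[A+\sum_{t=1}^{N+1}\Big(\frac{L\|g_{\rm s}^t\|^2}{2c_t}+2K\|g_{\rm n}^t\|\Big)\Big]+\sum_{t=1}^Nt\,p(\pi^{t-1}-\pi)\zeta^t.$$

*Proof* By (3.3),

$$t(\ell-\ell^t)(z^t)=t(\ell-\ell^t)(\hat y^t)+(\pi-\pi^t)(e^t-g^t).$$

Set $\ell^{N+1}=\ell$. Summing (3.1) with weights $t$ gives

$$\sum_{t=1}^Nt(\ell-\ell^t)(\hat y^t)\le\Big[c_1V^0(\ell)+\sum_{t=1}^N(c_{t+1}-c_t-\mu t)V^t(\ell)\Big]-\sum_{t=1}^{N+1}c_tV^{t-1}(\ell^t).$$

By the conditions on $c_t$, the product of $p$ and the bracket is at most $\|p\|A$. Summation by parts gives

$$\sum_{t=1}^N(\pi-\pi^t)(e^t-g^t)=\sum_{t=1}^{N+1}(\pi^t-\pi^{t-1})g^t+\sum_{t=1}^Nt(\pi^{t-1}-\pi)\zeta^t.$$

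Add the last two displays, multiply by $p$, and apply (3.2) to each term $p[(\pi^t-\pi^{t-1})g^t-c_tV^{t-1}(\ell^t)]$. ■

### 3.2 Summary of Stepsizes

A *reference model* $\ell_i$ is a model touching $f_i$ at $f_{>i}(\bar x^N)$ or at $f_{>i}(x^*)$. It may depend on the whole run. We use the following constants.

- $M_{<i}$ bounds $\|p_i\|=\|\pi_1\cdots\pi_{i-1}\|$ for the reference models. The value $M_{1:i-1}$ always works.
- $\mathcal D_i^2$ bounds $\mathbb E\|V_i^0(\ell_i)\|$ for an oracle layer. For a smoothable layer it bounds $\|V_i^t(\ell)\|$ over all pairs of models.
- $\tilde L_i=M_{<i}L_iM_{>i}^2$, $\ \tilde K_i=M_{<i}K_iM_{>i}$ and $\tilde{\mathcal D}_i=M_{<i}\mathcal D_iM_{>i}$.

Table 1 lists the stepsize $\tau_i^t$ of each layer, its share $\eta_i^t$ of the primal stepsize, and its cost $C_i$. The numbers $h_i^t>0$ will be either constant or proportional to $t$. The choices in Section 4 reproduce the stepsizes in Table 3 of [11].

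**Table 1: Stepsizes and costs**

| Layer | $\tau_i^t$ | $\eta_i^t$ | $C_i$ |
|---|---|---|---|
| Affine | $0$ | $0$ | $0$ |
| Smooth, exact argument | $\frac{t-1}2$ | $2\tilde L_i/t$ | $0$ |
| Smooth, noisy argument | $\frac{t-1}4+\frac t6$ | $4\tilde L_i/t$ | $\frac16M_{<i}\mathcal D_i^2+3NM_{<i}L_i\sigma_i^2$ |
| Non-smooth | $0$ | $h_i^t$ | $2\tilde K_i^2\sum_tt/h_i^t$ |
| Semi-smooth | $\frac{t-1}4+\frac t6$ | $4\tilde L_i/t+h_i^t$ | sum of the two entries above |
| Smoothable | $\frac{\tilde L_i}{h_i^t}+\frac{\sigma_i\sqrt{N+1}}{2\mathcal D_i}$ | $h_i^t$ | $N\tilde{\mathcal D}_i^2/h_i^N+N\sqrt{N+1}\,M_{<i}\mathcal D_i\sigma_i$ |

**Proposition 1** *Let $z_i^t=\Lambda_i^t(x^t)$ and $Z_i=\sum_{t=1}^Nt\,p_i(\pi_i^{t-1}-\pi_i)\zeta_i^t$. With the stepsizes of Table 1,*

$$\mathbb E\sum_{t=1}^Nt\,p_i(\ell_i-\ell_i^t)(z_i^t)\le C_i+\mathbb EZ_i+\mathbb E\sum_{t=1}^Nt\Big(\frac{\eta_i^t}2\|\Delta^t\|^2+2M_{<i}M_i\|\Xi_i^t\|\|\Delta^t\|\Big).$$

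*Proof* All models agree on the affine components of $f_i$. We may therefore set the corresponding entries of $p_i$ to zero, after which $p_i\ge0$. Each row of the table meets the conditions on $c_t$. By the definition of $\hat y_i^t$, relation (3.3) holds with

$$e^t=tJ_i^t\Delta^t,\qquad\zeta^t=\zeta_i^t,\qquad z^t=z_i^t+\tfrac{t-1}t\Xi_i^{t-1}\Delta^{t-1}.$$

Apply Lemma 3. Since $\|\pi_i-\pi_i^t\|\le2M_i$, passing from $z^t$ to $z_i^t$ costs at most the $\Xi$-term in the statement.

The vector $e^{t-1}$ is known before the centered error $\zeta_i^t$ is drawn, and $\zeta_i^t$ has no n-part. Hence

$$\mathbb E\|g_{\rm s}^t\|^2\le(t-1)^2M_{>i}^2\,\mathbb E\|\Delta^{t-1}\|^2+t^2\sigma_i^2,\qquad\|g_{\rm n}^t\|\le(t-1)M_{>i}\|\Delta^{t-1}\|,\tag{3.4}$$

with no $\sigma_i$-term at $t=N+1$. The first term on the right in Lemma 3 thus has expectation at most

$$M_{<i}\,\mathbb EA+\sum_{t=1}^N\mathbb E\Big[\frac{t^2M_{<i}L_i\sigma_i^2}{2c_t}+\frac{t^2\tilde L_i}{2c_{t+1}}\|\Delta^t\|^2+2t\tilde K_i\|\Delta^t\|\Big].$$

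This is at most $C_i+\sum_t\frac{t\eta_i^t}2\mathbb E\|\Delta^t\|^2$, by the following substitutions.

- For a non-smooth part, $2\tilde K_i\|\Delta^t\|\le\frac{h_i^t}2\|\Delta^t\|^2+2\tilde K_i^2/h_i^t$.
- If $\tau^t=\frac{t-1}2$, then $c_1=0$ and $c_{t+1}\ge t^2/2$.
- If $\tau^t=\frac{t-1}4+\frac t6$, then $c_1=\frac16$, $c_t\ge t^2/6$ and $c_{t+1}\ge t^2/4$.
- For a smoothable layer, $A\le c_N\mathcal D_i^2$, $c_t\ge t\sigma_i\sqrt{N+1}/(2\mathcal D_i)$ and $c_{t+1}\ge t\tilde L_i/h_i^t$. ■

The two refinements in Section 4 of [11] need no further argument. In (3.4), $M_{>i}$ may be replaced by separate bounds for the s-rows and the n-rows of $J_i^t$. Also, a separable mixture layer is a sum of blocks of the above kinds, each acting on some of the input and output coordinates. Lemma 3 applies to each block, so $C_i$ and $\eta_i^t$ become sums over blocks. The terms involving $Z_i$ and $\Xi_i^t$ are unchanged, because they arise linearly from the slopes.

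## 4 Convergence Analysis

Define

$$\tilde\sigma^2=\rho_0^2+4\sum_{i=1}^{k-1}M_{<i}^2M_i^2\rho_i^2,\qquad\rho^2=k\tilde\sigma^2.$$

Here $\tilde\sigma^2$ is the constant $\tilde\sigma_\Pi^2$ of [11]. The summand $\rho_0^2$ is missing from its definition there, but is present in the proof of their Lemma 3.

We give the $x$-step a share $\eta_0^t=h_0^t$ and a cost $C_0=\frac{\rho^2}2\sum_tt/h_0^t$. We also write $R_t=\frac12\mathbb E\|x^t-x^*\|^2$. Both theorems follow from the next inequality.

**Proposition 2** *Let $\tau_i^t$ be as in Table 1 and let $\eta^t\ge\sum_{i=0}^k\eta_i^t$. Then, for any reference models,*

$$W\,\mathbb E[\ell_{1:k}(\bar x^N)+u(\bar x^N)-f^*]\le\sum_{t=1}^Nt[\eta^tR_{t-1}-(\eta^t+\alpha)R_t]+\sum_{i=0}^kC_i+\sum_{i=1}^k\mathbb EZ_i.\tag{4.1}$$

*Proof* Identity (2.1) at the points $z_i^t$, followed by (2.2) for the models $\ell_i^t$ at $x^*$, gives

$$\ell_{1:k}(x^t)-\sum_ip_i(\ell_i-\ell_i^t)(z_i^t)=\Lambda_0^t(x^t)\le f^*-u(x^*)+J_0^t(x^t-x^*).$$

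The point $x^t$ minimizes an $(\eta^t+\alpha)$-strongly convex function, so

$$\begin{aligned}J_0^t(x^t-x^*)+u(x^t)-u(x^*)\le{}&\tfrac{\eta^t}2\|x^{t-1}-x^*\|^2-\tfrac{\eta^t+\alpha}2\|x^t-x^*\|^2-\tfrac{\eta^t}2\|\Delta^t\|^2\\&-\Xi_0^t\Delta^t-\Xi_0^t(x^{t-1}-x^*).\end{aligned}$$

The last term has mean zero. Add the two inequalities, sum with weights $t$, take expectations, and apply Proposition 1. The terms containing $\Delta^t$ total at most

$$t\Big(\Gamma^t\|\Delta^t\|-\frac{h_0^t}2\|\Delta^t\|^2\Big)\le\frac{t(\Gamma^t)^2}{2h_0^t},\qquad\Gamma^t=\|\Xi_0^t\|+2\sum_{i=1}^{k-1}M_{<i}M_i\|\Xi_i^t\|.$$

By Cauchy–Schwarz, $\mathbb E(\Gamma^t)^2\le\rho^2$, which accounts for $C_0$. Convexity of $\ell_{1:k}+u$ finishes the proof. ■

Below, $\mathcal P$ is the set of smoothable layers, and $\mathcal S$ is the set of oracle layers using $\tau_i^t=\frac{t-1}4+\frac t6$. We write $\sum_{i=0}^k\eta_i^t=H/t+\sum_ih_i^t$, where $H$ collects the constants $2\tilde L_i$ and $4\tilde L_i$ from Table 1.

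### 4.1 Convex Problems

**Theorem 1** *Run Algorithm 1 with Table 1 and $\eta^t=H/t+\sum_ih_i^t$, where*

$$h_0^t=\frac{\rho\sqrt{N+1}}{2\mathcal D_X},\qquad h_i^t=\frac{\tilde{\mathcal D}_i}{\mathcal D_X}\ \ (i\in\mathcal P),\qquad h_i^t=\frac{\tilde K_i\sqrt{N+1}}{\mathcal D_X}\ \ (\text{oracle layers}).$$

*Then*

$$\begin{aligned}\mathbb Ef(\bar x^N)-f^*\le{}&\frac{H\|x^0-x^*\|^2+\frac13\sum_{\mathcal S}M_{<i}\mathcal D_i^2}{N(N+1)}+\frac{6\sum_{\mathcal S}M_{<i}L_i\sigma_i^2+4\mathcal D_X\sum_{\mathcal P}\tilde{\mathcal D}_i}{N+1}\\&+\frac{2\sqrt k\,\tilde\sigma\mathcal D_X+4\mathcal D_X\sum_i\tilde K_i+2\sum_{\mathcal P}M_{<i}\mathcal D_i\sigma_i}{\sqrt{N+1}}+\frac{4\sum_iM_{<i}M_i\sigma_i}{\sqrt N}.\end{aligned}$$

*Proof* Let each $\ell_i$ touch $f_i$ at $f_{>i}(\bar x^N)$. The left side of (4.1) is then $W(\mathbb Ef(\bar x^N)-f^*)$. Although $p_i$ and $\pi_i$ are random, we have pathwise

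$$Z_i\le M_{<i}\Big(\Big\|\sum_tt\,\pi_i^{t-1}\zeta_i^t\Big\|+M_i\Big\|\sum_tt\,\zeta_i^t\Big\|\Big).$$

Both sums have orthogonal terms, so $\mathbb EZ_i\le2M_{<i}M_i\sigma_iN^{3/2}$.

Next, $t\eta^t=H+th$ with $h=\sum_ih_i^t$ constant, and $0\le R_t\le\mathcal D_X^2$. The first sum in (4.1) is therefore at most $HR_0+Nh\mathcal D_X^2$. Substitute the costs $C_i$ and divide by $W$. ■

This is bound (5.14) in Theorem 4 of [11], written out, with one coefficient halved. It gives the $\mathcal O(1/\epsilon^2)$ complexity. Without noise it gives their Theorem 3, in which smooth, smoothable and non-smooth layers contribute $\mathcal O(1/N^2)$, $\mathcal O(1/N)$ and $\mathcal O(1/\sqrt N)$, respectively.

### 4.2 Strongly Convex Problems

Let $\alpha>0$. As in (5.23) of [11], suppose that for some $l$ the layers $f_1,\dots,f_{l-1}$ are smooth and the layers $f_{l+1},\dots,f_k$ are deterministic. Every deterministic problem qualifies with $l=1$. Put $\tilde L_R=\sum_{i<l}\tilde L_i$, and let $k_n$ be the number of layers (or blocks) that are not smooth. If $k_n=0$, the terms involving $\gamma$ below are absent.

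**Theorem 2** *Run Algorithm 1 with Table 1, $\eta^t=H/t+\alpha t/3$, and $h_i^t=\gamma t$ for the layers that are not smooth. Here $\gamma=\alpha/(6k_n)$, and $\gamma=\alpha/(3k_n)$ is also allowed for a deterministic problem. Let*

$$U=\Big(H+\frac\alpha3\Big)R_0+\sum_{\mathcal S}M_{<i}\Big(\frac{\mathcal D_i^2}6+3NL_i\sigma_i^2\Big)+\frac{\sum_{\mathcal P}\tilde{\mathcal D}_i^2+2N\sum_i\tilde K_i^2}\gamma+\frac{3N\rho^2}\alpha.$$

*Then*

$$\mathbb Ef(\bar x^N)-f^*\le\Big(1+\frac{\tilde L_R}\alpha\Big)\frac{2U}{N(N+1)},\qquad\frac12\mathbb E\|x^N-x^*\|^2\le\frac{3U}{\alpha N(N+3)}.$$

*Proof* For $i<l$, let $\ell_i$ be the tangent at $f_{>i}(x^*)$, and define

$$\tilde f=\ell_{1:l-1}\circ f_l\circ\dots\circ f_k+u.$$

By (2.1) and Assumption 1, $\tilde f-u$ is the maximum of the affine functions $\ell_{1:k}$ over the models $\ell_l,\dots,\ell_k$. Hence $\tilde f$ is $\alpha$-strongly convex. Applying (2.1) to the first $l-1$ layers and using (1.2),

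$$0\le f(x)-\tilde f(x)=\sum_{i<l}p_i(f_i-\ell_i)(f_{>i}(x))\le\tfrac{\tilde L_R}2\|x-x^*\|^2.\tag{4.2}$$

For $x\in X$, $d=\|x-x^*\|$ and $0<s<1$, it follows that

$$f^*-\tfrac{\tilde L_R}2s^2d^2\le\tilde f(x^*+s(x-x^*))\le(1-s)f^*+s\tilde f(x)-\tfrac\alpha2s(1-s)d^2.$$

Subtract $f^*$, divide by $s$ and let $s\downarrow0$. This gives $\frac\alpha2d^2\le\tilde f(x)-f^*$, so (4.2) yields

$$0\le f(x)-f^*\le(1+\tilde L_R/\alpha)(\tilde f(x)-f^*).\tag{4.3}$$

For $i\ge l$, let $\ell_i$ touch $f_i$ at $f_{>i}(\bar x^N)$. Apply Proposition 2 with $h_0^t=\alpha t/6$, or with $h_0^t=0$ for a deterministic problem. For $i<l$, both $p_i$ and $\pi_i$ are deterministic, so $\mathbb EZ_i=0$. For $i\ge l$ the argument is exact, so $Z_i=0$. Since $(t+1)\eta^{t+1}\le t(\eta^t+\alpha)$, the first sum in (4.1) telescopes, and

$$W\,\mathbb E[\tilde f(\bar x^N)-f^*]+\tfrac{\alpha N(N+3)}3R_N\le U.$$

Both claims now follow from (4.3). ■

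Since $U=\mathcal O(N)$, the complexity is $\mathcal O(1/\epsilon)$. For a deterministic problem, $l=1$ gives Theorem 5 of [11]. If all layers are also smooth, then $U=(H+\alpha/3)R_0$. Restarting every $\mathcal O(\sqrt{1+H/\alpha})$ iterations then gives linear convergence.

Theorem 6 of [11] has $\tilde\sigma^2$ where Theorem 2 has $\rho^2=k\tilde\sigma^2$. The factor $k$ is removed by assigning the noise of the momentum term to a different part of (3.3).

**Proposition 3** *Theorem 2 holds with $\rho^2=\tilde\sigma^2$ in each of the following cases.*

*a) The matrix $\hat J_i^{t-1}$ in the momentum term is drawn afresh at iteration $t$.*

*b) Algorithm 1 is unchanged, and $\sigma_i$ is replaced in $U$ by $\bar\sigma_i=\sigma_i+2\sqrt2\mathcal D_X\rho_i$. For the values in Lemma 1 with $B_r\ge\sqrt2\mathcal D_XM_{>r}$, one has $\bar\sigma_i\le2\sigma_i$.*

*Proof* Only the non-affine layers $i<l$ with noisy arguments are affected.

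a) Let $\tilde J$ be the fresh sample. Use (3.3) with $z^t=z_i^t$, $e^t=tJ_i^t\Delta^t$ and

$$\zeta^t=\zeta_i^t+\tfrac{t-1}t(\tilde J-J_i^{t-1})\Delta^{t-1}.$$

This noise is centered, so the last sum in Lemma 3 still has mean zero. Also, $g^t=(t-1)\tilde J\Delta^{t-1}+t\zeta_i^t$ still satisfies (3.4). The $\Xi$-term of Proposition 1 disappears, leaving $\Gamma^t=\|\Xi_0^t\|$.

b) Use (3.3) with $z^t=z_i^t$, $e^t=t\hat J_i^t\Delta^t$ and $\zeta^t=\zeta_i^t+\Xi_i^t\Delta^t$. Then

$$g^t=(t-1)J_i^{t-1}\Delta^{t-1}+t\nu^t,\qquad\nu^t=\tfrac{t-1}t\Xi_i^{t-1}\Delta^{t-1}+\zeta_i^t+\Xi_i^t\Delta^t.$$

The first term of $\nu^t$ is absent at $t=1$, and the other two are absent at $t=N+1$. Since $\|\Delta^t\|\le\sqrt2\mathcal D_X$, we get $\sum_{t=1}^{N+1}\mathbb E\|\nu^t\|^2\le N\bar\sigma_i^2$. With $c_t=t(t-1)/4+t^2/6$, Cauchy–Schwarz gives

$$\|g^t\|^2/c_t\le4M_{>i}^2\|\Delta^{t-1}\|^2+6\|\nu^t\|^2.$$

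The entries of Table 1 therefore remain valid with $\bar\sigma_i$.

The last sum in Lemma 3 is now $Z_i+\sum_tt\,p_i(\pi_i^{t-1}-\pi_i)\Xi_i^t\Delta^t$. In Proposition 2 we may thus take

$$\Gamma^t=\Big\|\sum_{1\le i<l}p_i(\pi_i^{t-1}-\pi_i)\Xi_i^t-\Xi_0^t\Big\|.$$

The coefficients are known before iteration $t$, and each $\Xi_i^t$ is centered given the earlier draws. The summands are therefore orthogonal, and $\mathbb E(\Gamma^t)^2\le\tilde\sigma^2$.

Finally, comparing the two formulas in Lemma 1 term by term gives $2\sqrt2\mathcal D_X\rho_i\le\sigma_i$. ■

This yields bound (5.31) of [11], with $\bar\sigma_i$ in case b). Its factors $1+3\tilde L_R\log(N+1)/\alpha$ and $1+3\tilde L_R/\alpha$ both improve to $1+\tilde L_R/\alpha$.

## 5 Conclusion

The convergence of SSD follows from a chain identity for affine models and one inequality for a single layer. The regularity of an oracle layer enters that inequality only through the Taylor bound (1.2), so the layer types differ only in the numbers substituted into it. The convex and strongly convex rates, with or without noise, all follow from (4.1) by choosing the stepsizes and the points at which the reference models touch.

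## Reference

1. G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133:365–397, 2012.
2. G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171:167–215, 2018.
3. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
4. Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.
5. A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *Conference on Learning Theory*, 2013.
6. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington, 2008.
7. B. Wang and T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. *International Conference on Machine Learning*, 2025. arXiv:2312.02277.
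8. J.-K. Wang, J. Abernethy and K. Y. Levy. No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization. arXiv:2111.11309, 2021.
9. M. Wang, E. X. Fang and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.
10. S. Yang, M. Wang and E. X. Fang. Multilevel stochastic gradient methods for nested composition optimization. *SIAM Journal on Optimization*, 29:616–659, 2019.
11. Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076. Numbered citations refer to the early version, whose multi-layer results are Theorems 3–6.
12. Z. Zhang and G. Lan. Revised version of arXiv:2011.10076, published as: Optimal methods for convex nested stochastic composite optimization. *Mathematical Programming*, 2025. doi:10.1007/s10107-024-02090-3.
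13. A. Zoll and B. Grimmer. A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566, 2025.
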